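# When Federation Hurts: A Sharp Braess Paradox for Combinatorial Bandits with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who buy from the same producers can pool their observations of quality. Solanki, Kanaparthy, Damle and Gujar measure the benefit by the *federated regret ratio* (FRR), and observe that strong privacy noise can push it above one. Can federation be detrimental when there is no noise at all? We show that it can, by an unbounded factor. For their algorithm FCB, with $m$ producers and any fixed number $n\ge2$ of honest agents, the worst limiting FRR is $\Theta(m^{2/5})$. More generally, if feasible orders contain at most $K\ge4$ units and $m\ge 64n$, the largest factor by which all agents can be harmed at once is $\Theta(\min\{(Km/n)^{1/3},(m/n)^{2/5}\})$. To prove this, we determine the exact leading term of FCB's regret for agents with different costs and capacities. The same results hold when the agents exchange infrequent messages with Gaussian privacy noise.

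## 1 Introduction

Manufacturers often obtain components from a common pool of producers. Each manufacturer, or *agent*, has its own prices and capacities, and must keep the average quality of its orders above a threshold. Qualities are learned by buying. Since they are the same for every buyer, sharing observations appears to be pure gain.

Solanki et al. [2022] model this as a federated combinatorial multi-armed bandit. Their algorithm FCB first samples every producer evenly and then orders optimistically from the pooled data. For identical agents, they bound the regret per agent by $O(\ln(nT)/n)$. For agents who differ, they leave the analysis open and argue from simulations that sharing still helps. They report that federation becomes harmful when the privacy noise is large.

We ask how harmful it can be when every message is exact and honest. Shared data are then unbiased, but they change *which orders* an agent uses to explore. Suppose an agent tests a doubtful producer cheaply, by pairing it with a second producer about which it is also optimistic. Another agent's data can remove the second source of optimism. The doubtful producer must still be tested, and the agent now does so through expensive orders filled with little-known producers.

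**Our Approach and Contributions.** We describe the limiting trajectory of FCB in logarithmic time, and compare it with the trajectory of an agent learning alone. Put
$$\Phi(z,K)=\min\{(Kz)^{1/3},\,z^{2/5}\}.$$

1. We determine the coefficient of $\ln T$ in the total regret of heterogeneous agents, with or without privacy noise (Theorem 1, Section 4). For identical agents, the FRR tends to exactly $1/n$.
2. No $\nu\le m$ agents can all have their regret multiplied by more than $O(\Phi(m/\nu,K))$. In particular, the limiting FRR is at most $9m^{2/5}$ (Theorem 2, Section 5.1).
3. On some instances with unit capacities, the regret of *every* agent is multiplied by $\Omega(\Phi(m/n,K))$ (Theorem 3, Section 5.2). Orders of four units already give a factor of order $(m/n)^{1/3}$.

All limits are taken as $T\to\infty$ on a fixed instance, and the offline oracle is exact.

## 2 Related Work

*Combinatorial MAB.* FCB builds on the optimistic algorithm of Chen et al. [2013], for which Kveton et al. [2015] proved bounds that are tight in order in the worst case. Combes et al. [2015] gave instance-specific lower bounds. Deva et al. [2021] introduced the single-agent algorithm for quality constraints that serves as our baseline. These bounds do not determine the ratio between two runs on the same instance.

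*Exact asymptotics.* For ordinary arms, Fan and Glynn [2022] prove laws of large numbers and central limit theorems for the regret of UCB, and Kalvit and Zeevi [2021] study its limiting sampling rates. With fixed gaps, ordinary suboptimal arms decouple, whereas our producers do not. Our limit is a variant of the sweeping process of Moreau [1977], whose monotonicity argument we adapt to prove uniqueness.

*Federated MAB.* Yang et al. [2022] and Blanchard and Goyal [2025] quantify the gains from cooperation among agents with different sets of ordinary arms. The closest negative result we know is due to Raghavan et al. [2018]. They show that, in a linear contextual bandit whose gap shrinks with the horizon, one population can raise the regret of another. Here the instance is fixed, all agents lose together, and the size of the loss is determined up to constants.

*Braess paradoxes.* Extra roads [Braess, 1968] or extra information about roads [Acemoglu et al., 2018] can worsen a traffic equilibrium. Our Lemma 3 is in the spirit of the equilibrium comparisons of Roughgarden and Tardos [2002].

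## 3 Preliminaries

### 3.1 Federated Combinatorial Multi-armed Bandits

There are $m$ producers and $n$ agents. Each unit bought from producer $i$ reveals an independent Bernoulli quality with mean $q_i$. Agent $j$ has cost $c_{ij}$, integer capacity $k_{ij}\ge1$, and revenue per unit $r_{ij}=\rho q_i-c_{ij}$, where $\rho>0$.

In each round, agent $j$ places an *order* $s\in\prod_i\{0,\dots,k_{ij}\}$ of size $|s|=\sum_i s_i$. Given a threshold $\alpha$, the order is *feasible* if $q\cdot s\ge\alpha|s|$. Let $K\ge1$ bound the sizes of all feasible orders.

*Regret.* Let $s_j^*$ be the best feasible order of agent $j$, and let $\mathcal B_j$ consist of its other feasible orders. A feasible order has regret $\Delta_j(s)=r_j\cdot(s_j^*-s)$. An infeasible order has regret $L_j=\max_s\Delta_j(s)$. Our results hold whether this maximum ranges over all orders or only feasible ones.

*Instances.* We assume throughout that:

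- each $s_j^*$ is unique;
- the order $\mathbf 1=(1,\dots,1)$ has positive regret for every agent;
- qualities are *$\gamma$-separated* for a known $\gamma\in(0,1)$, meaning that $\bigl|q\cdot s/|s|-\alpha\bigr|>\gamma$ for every nonzero order $s$.

*The algorithm.* Write
$$\lambda_t=\ln(nt),\qquad \Lambda=\lambda_T,\qquad h=\frac{3\Lambda}{2\gamma^2},\qquad \tau=\lceil h/n\rceil .$$

> **FCB, for agent $j$.**
> 1. *Explore.* In rounds $t\le\tau$, order $\mathbf 1$.
> 2. *Explore-exploit.* In a round $t>\tau$, let $W_{ij}$ and $Y_{ij}$ be the number and total quality of the units of producer $i$ observed by or reported to $j$. Set
> $$u_{ij}=\frac{Y_{ij}}{W_{ij}}+\sqrt{\frac{3\lambda_t}{2W_{ij}}}.$$
> Choose $s$ to maximize $\sum_i s_i(\rho u_{ij}-c_{ij})$ subject to $\sum_i s_iu_{ij}\ge(\alpha+\gamma)|s|$. Break ties arbitrarily.

The confidence radius counts pooled units, as in the proof of Theorem 1 of Solanki et al. One parameter sets both the exploration length and the margin, as in Deva et al., whose algorithm is the case $n=1$.

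*Federated Regret Ratio.* Let $R_j(T)$ be the expected regret of agent $j$ in the federation. Let $R_j^\circ(T)$ be its expected regret when it runs FCB alone. Define
$$\mathrm{FRR}_j=\frac{R_j(T)}{R_j^\circ(T)},\qquad \mathrm{FRR}=\frac{\sum_jR_j(T)}{\sum_jR^\circ_j(T)}.$$
The second ratio lies between the smallest and largest individual ratios.

### 3.2 Communication and Privacy

Every theorem below holds under each of two protocols.

*Exact sharing.* All observations are broadcast after every round.

*Noisy sharing.* Choose an integer $Q=Q(T)\to\infty$ with $Q=o(\ln T)$. Agents communicate after round $\tau$ and after every later round of the form $\lceil T^{l/Q}\rceil$, $1\le l\le Q$. For each producer, an agent broadcasts the number and total quality of its unreported units. It adds independent centred Gaussian noise of fixed variance to both numbers. If a noisy count $W_{ij}$ is below 1, the index uses 1 in its place.

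Changing one round's purchase from one producer changes one broadcast pair by at most $\sqrt2\,k_{ij}$ in Euclidean norm. For $\epsilon<1$, any variance above $4k_{ij}^2\ln(1.25/\delta)/\epsilon^2$ therefore makes the messages $(\epsilon,\delta)$-differentially private as a function of the recorded history [Dwork and Roth, 2014, Theorem A.1]. As in Solanki et al., this accounting leaves out the influence of a purchase on the buyer's own later purchases.

Noisy sharing differs from their algorithm P-FCB: it has a sparser schedule and accepts every message at full weight.

## 4 Exact Regret in the Heterogeneous Setting

We measure time by $\sigma_t=\lambda_t/\Lambda$, counts in units of $h$, and regret per round in units of $\rho\gamma$. Put $g_j(s)=\Delta_j(s)/(\rho\gamma)$, and let $\ell_j>0$ be the regret of $\mathbf 1$ for agent $j$ in these units.

Let $U$ be the set of producers that appear in no optimal order. All other producers are sampled so often that their confidence radii vanish.

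**Definition 1 (Fluid Path).** A *fluid path* is a family of nondecreasing Lipschitz functions $y_{js}$ on $[0,1]$, indexed by agents $j$ and orders $s\in\mathcal B_j$, with $y_{js}(0)=0$. Its counts and bonuses are
$$x_i(\sigma)=1+\sum_{j,s}s_i\,y_{js}(\sigma),\qquad b_i(\sigma)=\sqrt{\sigma/x_i(\sigma)}\qquad(i\in U),$$
with $b_i=0$ for $i\notin U$. We require:

- **(F1)** $b(\sigma)\cdot s\le g_j(s)$ for all $\sigma$, $j$ and $s\in\mathcal B_j$;
- **(F2)** $y_{js}$ is constant on every interval on which its inequality in (F1) is strict.

The *cost* of agent $j$ is $G_j=\sum_sg_j(s)\,y_{js}(1)$.

Bonuses lie in $[0,1]$. By continuity, for almost every $\sigma$,
$$y_{js}'(\sigma)>0\quad\Longrightarrow\quad b(\sigma)\cdot s=g_j(s)>0. \tag{1}$$
In particular, any order that is used contains a producer from $U$.

We first remove the randomness. We then show that rescaled runs of FCB approach fluid paths, and that all fluid paths have the same counts.

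Let $N_{ij}(t)$ and $\hat q_{ij}(t)$ be the true number and mean quality of the units behind $W_{ij}$ at round $t>\tau$. Put $\beta_{ij}(t)=\sqrt{3\lambda_t/(2N_{ij}(t))}$. Since $N_{ij}(t)\ge h$, we have $\beta_{ij}(t)\le\gamma\sqrt{\sigma_t}$. Implicit constants in this section may depend on the instance and the noise variances.

**Lemma 1.** *There are a constant $\sigma_0>0$ and events $E_T$ of probability $1-o(1)$ on which, uniformly over $t>\tau$:*

1. *$u_{ij}(t)=q_i+\beta_{ij}(t)+o(1)$;*
2. *the oracle admits exactly the feasible orders;*
3. *each agent places $O(\Lambda)$ suboptimal orders, none of them while $\sigma_t<\sigma_0$.*

*The complement of $E_T$ contributes $o(\Lambda)$ to the expected regret.*

*Proof.* Fix $i,j,t$. Whether a unit enters $N_{ij}(t)$ is decided before its quality is drawn, so these units form a prefix of an i.i.d. sequence. There are $O(t)$ of them. Hoeffding's inequality and a union bound over the length give
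$$\Pr\bigl(|\hat q_{ij}(t)-q_i|>0.9\,\beta_{ij}(t)\bigr)=O(t\cdot t^{-2.43}).$$

Under noisy sharing, the noise in each of $W_{ij}$ and $Y_{ij}$ is Gaussian with variance $O(Q)$. Put $\kappa=(Q/\Lambda)^{1/4}=o(1)$. For large $T$, both noises have magnitude at most $\kappa\sqrt{\lambda_t\Lambda}\le\kappa N_{ij}\beta_{ij}$, except with probability $O(t^{-2})$. In that case $u_{ij}=\hat q_{ij}+(1+O(\kappa))\beta_{ij}$.

Call round $t$ *good* if these sampling and noise bounds hold for all $i,j$. Since $\tau\to\infty$, the expected number of bad rounds is $o(1)$. For large $T$, a good round satisfies
$$0\le u_{ij}-q_i\le2\beta_{ij}\le2\gamma .$$
By separation, the oracle then admits exactly the feasible orders. If it selects $s\in\mathcal B_j$, then
$$\Delta_j(s)\le2\rho\sum_i s_i\beta_{ij}\le 2\rho\gamma K\sqrt{\sigma_t}.$$
This forces $\sigma_t\ge\sigma_0$ for a constant $\sigma_0>0$. It also forces $N_{ij}=O(\Lambda)$ for some producer $i$ in $s$, and the order increases that count. Hence only $O(\Lambda)$ good rounds contain a suboptimal order.

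For each producer-agent pair, list in advance the qualities of its successive units, with partial sums $X_N$. By the strong law, $\sup_N|X_N-Nq_i|/(N+h)\to0$ almost surely as $h\to\infty$. Each $\hat q_{ij}(t)$ pools $n$ such prefixes, of total length at least $h$. Therefore $\max_{i,j,t}|\hat q_{ij}(t)-q_i|\le\eta_T$ with probability $1-o(1)$, for some $\eta_T\to0$.

Let $E_T$ be the event that this bound holds and all rounds are good. Properties 1–3 follow. On every outcome, regret is $O(\Lambda)$ plus a constant times the number of bad rounds, which proves the last assertion. ∎

**Theorem 1.** *Fluid paths exist. They all have the same counts $x$ and the same total cost*
$$G=\sum_jG_j=\sum_{i\in U}\int_0^1b_i(\sigma)\,x_i'(\sigma)\,d\sigma .$$
*The regret of FCB satisfies*
$$\lim_{T\to\infty}\frac{\sum_jR_j(T)}{\ln T}=\frac{3\rho}{2\gamma}\Bigl(\frac1n\sum_j\ell_j+G\Bigr).$$
*Moreover, every limit point of the vector $\bigl(2\gamma R_j(T)/(3\rho\ln T)\bigr)_j$ equals $(\ell_j/n+G_j)_j$ for some fluid path.*

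*Proof.* **Extracting a limit.** Take any sequence $T\to\infty$ and any outcomes in $E_T$. Let $h\,y^T_{js}(\sigma)$ count the rounds $t>\tau$ with $\sigma_t\le\sigma$ in which $j$ orders $s$. The functions $y^T_{js}$ are monotone and uniformly bounded. By Helly's theorem, they converge pointwise along a subsequence to nondecreasing functions $y_{js}$, which vanish near 0. Define $x$ and $b$ from these limits as in Definition 1.

Write $b^j_i(t)=\beta_{ij}(t)/\gamma$. Under both protocols, the last communication before round $t$ occurs at logarithmic time $\sigma_t-o(1)$. This has two consequences.

First, suppose $\sigma_t$ is bounded away from 0. By Lemma 1(3), every agent has received at least a fixed positive power of $T$ samples of each producer outside $U$. Thus $b^j_i(t)=o(1)$ for $i\notin U$. Lemma 1 now gives, for $s\in\mathcal B_j$,
$$j\text{ orders }s_j^*\text{ in round }t\quad\Longrightarrow\quad b^j(t)\cdot s\le g_j(s)+o(1), \tag{2}$$
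$$j\text{ orders }s\text{ in round }t\quad\Longrightarrow\quad b^j(t)\cdot s\ge g_j(s)-o(1). \tag{3}$$

Second, suppose $\sigma_t\to\sigma>0$, where $\sigma$ is a continuity point of $y$. Then
$$N_{ij}(t)/h\to x_i(\sigma)\quad(i\in U),\qquad b^j(t)\to b(\sigma). \tag{4}$$

**The limit is a fluid path.** Fix a continuity point $\sigma\in(0,1)$, and let $t_1$ be the first round with $\sigma_{t_1}>\sigma$. Since $t_1/\Lambda\to\infty$, agent $j$ orders $s_j^*$ in some round between $t_1$ and $2t_1$. So (2) and (4) give (F1) at $\sigma$.

Now fix $\sigma'\in(\sigma,1]$. Let $t$ be the last round with $\sigma_t\in(\sigma,\sigma']$ in which $j$ orders $s$, if there is one. By (3) and (F1), some producer $i\in U$ in $s$ has $b_i^j(t)\ge b_i(\sigma)-o(1)$. Hence
$$N_{ij}(t)/h\le x_i(\sigma)\,\sigma'/\sigma+o(1).$$
On the other hand, $N_{ij}(t_1)/h\to x_i(\sigma)$, and each order $s$ placed by $j$ increases $N_{ij}$. It follows that
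$$y_{js}(\sigma')-y_{js}(\sigma)\le C(\sigma'-\sigma)/\sigma,$$
where $C$ bounds the counts $x_i(1)$. Continuity points are dense, and $y$ is monotone and vanishes near 0. So $y$ is Lipschitz, and (F1) holds everywhere.

If $y_{js}$ increases on a closed interval, then for large $T$ agent $j$ orders $s$ during that interval. At a limit point of these times, (3) and (4) give equality in (F1). This proves (F2), and in particular the existence of a fluid path.

**Uniqueness of the counts.** Let $y,\bar y$ be two fluid paths. By (1) for $y$ and (F1) for $\bar y$, almost everywhere
$$\sum_{i\in U}(b_i-\bar b_i)\,x_i'=\sum_{j,s}y_{js}'\,(b-\bar b)\cdot s\ge0 .$$
Adding the symmetric inequality gives $\sum_i(b_i-\bar b_i)(x_i'-\bar x_i')\ge0$. Now
$$b_i-\bar b_i=-\sqrt\sigma\,a_i\,(x_i-\bar x_i),\qquad a_i=\frac1{\sqrt{x_i\bar x_i}\,(\sqrt{x_i}+\sqrt{\bar x_i})},$$
and each $a_i$ is Lipschitz and bounded away from 0. So $D=\sum_ia_i(x_i-\bar x_i)^2$ satisfies
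$$D'\le\sum_ia_i'(x_i-\bar x_i)^2\le C'D$$
almost everywhere, for a constant $C'$. Since $D(0)=0$, Grönwall's inequality gives $x=\bar x$. The formula for $G$ follows from (1).

**Taking expectations.** Since all fluid paths share $x$ and $b$, they form a convex set that is closed under uniform limits. They are uniformly Lipschitz, because $y'_{js}\le\sum_{i\in U}x_i'$. Their cost vectors therefore form a compact convex set $\mathcal G$.

By the subsequence argument, the vector of regrets after round $\tau$, divided by $\rho\gamma h$, is within $o(1)$ of $\mathcal G$ uniformly on $E_T$. By convexity and Lemma 1, so is its expectation. Exploration adds $\ell_j/n+o(1)$ to coordinate $j$. Finally, $\rho\gamma h\sim 3\rho\ln T/(2\gamma)$. ∎

Let $G_j^\circ$ be the fluid cost of agent $j$ learning alone, and put $S_j=\ell_j+G_j^\circ$. Applying Theorem 1 to the federation and to each agent alone shows that the FRR converges. Every limit point of the individual ratios has the form
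$$\Bigl(\frac{\ell_j/n+G_j}{S_j}\Bigr)_j. \tag{5}$$

**Homogeneous Setting.** If the agents are identical, the sums $\sum_jy_{js}$ form a single-agent fluid path. Hence $G=G_1^\circ$, and the FRR tends to $1/n$.

## 5 How Much Can Federation Hurt?

*Section Outline.* We bound an agent's federated cost in two ways, first by counting its suboptimal orders and then by charging their cost to the producers. Balancing the two bounds gives $\Phi$. We then build an instance that attains this order.

### 5.1 Upper Bound

Fix a fluid path of the federation. Let $p^j$ be the bonus vector at $\sigma=1$ when agent $j$ learns alone. It lies in $(0,1]$ on the set $U_j\supseteq U$ of producers absent from $s_j^*$, and vanishes elsewhere. By (F1),
$$p^j\cdot s\le g_j(s)\qquad(s\in\mathcal B_j). \tag{6}$$
The lone agent's final count of $i\in U_j$ is $(p_i^j)^{-2}$. Put $d(p)=1/p-p$. Multiplying (6) by that agent's final number of orders $s$, and summing, gives
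$$G_j^\circ\ge\sum_{i\in U_j}p_i^j\bigl((p_i^j)^{-2}-1\bigr)\ge\sum_{i\in U}d(p_i^j). \tag{7}$$

**Lemma 2.** *For every agent $j$,*
$$G_j\le\min\{K,\,L_j/(\rho\gamma)\}\;G_j^\circ(1+G_j^\circ).$$

*Proof.* Write $p=p^j$. When $y'_{js}>0$, (1) and (6) show that some producer $i\in U$ in $s$ has $b_i\ge p_i$, and hence $x_i\le p_i^{-2}$. Thus, almost everywhere,
$$\sum_sy_{js}'\le\sum_{i\in U}x_i'\,\mathbb I\{x_i\le p_i^{-2}\}.$$
Integrate, and use $p^{-2}-1=d(p)/p\le d(p)(1+d(p))$ together with (7). This gives $\sum_sy_{js}(1)\le G_j^\circ(1+G_j^\circ)$. Each order that is used has $g_j(s)=b\cdot s\le K$, and also $g_j(s)\le L_j/(\rho\gamma)$. ∎

**Lemma 3.** *Let $J$ be a nonempty set of agents. Put $\Gamma=\sum_{j\in J}G_j^\circ$ and $\pi=\sum_{i\in U}\min_{j\in J}p_i^j\le m$. Then*
$$\sum_{j\in J}G_j\le2\Gamma+2\sqrt{\Gamma(\Gamma+\pi)}\le4\Gamma+2\sqrt{m\Gamma}.$$

*Proof.* Let $p_i=\min_{j\in J}p_i^j$ on $U$, and $p_i=0$ elsewhere. By (7), $\sum_{i\in U}d(p_i)\le\Gamma$.

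Fix $\mu>0$. If $j\in J$ and $y'_{js}>0$, then (1) and (6) give $g_j(s)\le((1+\mu)b-\mu p)\cdot s$. Since $b_i\le x_i^{-1/2}$, integration yields
$$\sum_{j\in J}G_j\le\sum_{i\in U}\int_1^\infty\Bigl(\frac{1+\mu}{\sqrt x}-\mu p_i\Bigr)_+dx
=\sum_{i\in U}\Bigl(\frac1{\mu p_i}+\frac{2(1-p_i)}{p_i}+\frac{\mu(1-p_i)^2}{p_i}\Bigr).$$
For $p\in(0,1]$, we have $1/p=p+d(p)$ and $(1-p)^2/p\le(1-p)/p\le d(p)$. So the right side is at most $(\pi+\Gamma)/\mu+2\Gamma+\mu\Gamma$. Take the infimum over $\mu$. ∎

**Theorem 2.** *On every instance, every set $J$ of $\nu\ge1$ agents satisfies*
$$\limsup_{T\to\infty}\ \min_{j\in J}\mathrm{FRR}_j\le1+\max\{8,\,4\Phi(m/\nu,K)\}.$$
*In particular, the FRR and each $\mathrm{FRR}_j$ have limit superior at most $9\Phi(m,K)\le9m^{2/5}$. If $\mathbf 1$ is feasible, the bound improves to 4.*

*Proof.* It suffices to bound each limit point (5).

Suppose $\mathbf 1$ is feasible, and apply Lemma 3 to a single agent $j$. By (6), $\pi\le g_j(\mathbf 1)=\ell_j$. The arithmetic-geometric mean inequality then gives $G_j\le4G_j^\circ+\ell_j$. So the ratio is at most 4.

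Suppose instead that $\mathbf 1$ is infeasible, so that $L_j/(\rho\gamma)=\ell_j\le S_j$. Put $\varphi=\min_{j\in J}G_j/S_j$. The smallest ratio in $J$ is at most $1+\varphi$, so we may assume $\varphi\ge8$.

Lemma 2 gives $\varphi\le\min\{K,S_j\}(1+S_j)$ for each $j\in J$. This forces $S_j\ge1$, and therefore
$$S:=\sum_{j\in J}S_j\ge\nu\max\Bigl\{\frac{\varphi}{2K},\sqrt{\frac\varphi2}\Bigr\}.$$
Lemma 3 gives $\varphi S\le4S+2\sqrt{mS}$, and hence $\varphi^2S\le16m$. Combining the two estimates,
$$\varphi^3\le32Km/\nu\qquad\text{and}\qquad\varphi^{5/2}\le32m/\nu .$$
Thus $\varphi\le4\Phi(m/\nu,K)$. ∎

### 5.2 An Instance on Which Every Agent Loses

Each agent has a doubtful producer, its *hub*. Alone, it tests the hub in a nearly optimal order containing a *partner*. That partner belongs to another agent's optimal order, so federation removes its bonus. Some tests of the hub then move to expensive orders containing *leaves*. There are so many leaves that these purchases barely reduce their bonuses.

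**Theorem 3.** *For all $n\ge2$, $K\ge4$ and $m\ge64n$, there is an instance with unit capacities and feasible orders of size at most $K$ on which every agent satisfies*
$$\liminf_{T\to\infty}\mathrm{FRR}_j\ge\frac{\Phi(m/n,K)}{302}.$$

*Proof.* **Parameters.** Put
$$z=\frac m{2n},\qquad k=\min\{\lfloor K/2\rfloor-1,\lfloor z^{1/5}\rfloor\},\qquad\theta=(k^2/z)^{1/3},\qquad M=m-n-5 .$$
Since $z\ge32$,
$$k\ge1,\qquad \theta\le z^{-1/5}\le\min\{1/k,1/2\},\qquad M\ge m/2=nk^2/\theta^3. \tag{8}$$

**The instance.** The producers are an anchor $A$, partners $P_1,P_2$, fillers $F_1,F_2$, hubs $H_1,\dots,H_n$, and $M$ leaves. The table assigns a weight $w_i$ to each producer, and a value $v_{ij}$ for each agent $j$.

| Producer | Weight | Value, $j$ odd | Value, $j$ even |
|---|---|---|---|
| $A$ | $0$ | $0$ | $0$ |
| leaf | $3$ | $0$ | $0$ |
| $P_1$ | $3k-1$ | $k-\theta/2$ | $k-1/2$ |
| $P_2$ | $3k+1$ | $k+2$ | $k-\theta/2$ |
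| $F_1$ | $3k+4$ | $0$ | $3k+9/2$ |
| $F_2$ | $3k+2$ | $3k+2$ | $0$ |
| $H_j$ | $3k+3$ ($j$ odd), $3k+2$ ($j$ even) | $3k+4-3\theta/2$ | $3k+4-3\theta/2$ |

Every other agent's hub has value 0 to agent $j$. Set
$$B=6k+3,\qquad\omega=\frac1{4(B+1)},\qquad\alpha=\frac12,\qquad\gamma=\frac{\omega}{4B}.$$
Let $q_A=\frac12+\omega(B+\frac12)$, and let $q_i=\frac12-\omega w_i$ for $i\ne A$. Let $c_{ij}=\rho(q_i-\gamma v_{ij})$, so that $r_{ij}=\rho\gamma v_{ij}$. Qualities lie in $(\frac14,\frac34)$, and costs are positive.

For every order,
$$q\cdot s-\alpha|s|=\omega\bigl((B+\tfrac12)s_A-w\cdot s\bigr).$$
If $s\ne0$, this has magnitude at least $\omega/2$. If $|s|\ge B+3$, it has magnitude at least $\omega|s|$, since every producer except $A$ has weight at least 2. So the instance is $\gamma$-separated.

A nonzero order is feasible exactly when it contains $A$ and has weight at most $B$. Such an order has at most $2k+2\le K$ units. It contains at most one hub or filler. If it contains one, the rest of the order, apart from $A$, is as follows:

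- with $F_1$: either $P_1$, or at most $k-1$ leaves;
- with an odd hub: either $P_1$, or at most $k$ leaves;
- with $F_2$ or an even hub: either $P_1$, or $P_2$, or at most $k$ leaves.

**Which orders can be used.** The optimal order is $\{A,F_2,P_2\}$ for odd agents and $\{A,F_1,P_1\}$ for even agents. It has value $4k+4$, and the case analysis below confirms that all other feasible orders have positive gaps. Two kinds of suboptimal order matter for agent $j$:

- The *narrow* order consists of $A$, $H_j$ and a partner, namely $P_1$ for odd $j$ and $P_2$ for even $j$. Its gap is $2\theta$.
- A *wide* order consists of $A$, $H_j$ and $k$ leaves. Its gap is $k+3\theta/2$.

Consider any fluid path, of the federation or of agent $j$ alone. Producers in $s_j^*$ have bonus 0, and all bonuses are at most 1. The narrow constraint gives $b_{H_j}\le2\theta$. Every remaining order is strict in (F1), as the following table shows. The anchor is omitted from the descriptions.

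| Order | Gap | Bonus at most |
|---|---|---|
| neither $H_j$ nor the filler in $s_j^*$ | $\ge2k+2$ | $2k+1$ |
| $j$ odd: $F_2$ and $P_1$ | $2+\theta/2$ | $1$ |
| $j$ odd: $F_2$ and at most $k$ leaves | $k+2$ | $k$ |
| $j$ even: $F_1$ and at most $k-1$ leaves | $k-1/2$ | $k-1$ |
| $j$ even: $H_j$ and $P_1$ | $1/2+3\theta/2$ | $2\theta$ |
| $H_j$ and at most $k-1$ leaves | $k+3\theta/2$ | $k-1+2\theta$ |

By (F2), only narrow and wide orders are used.

**Learning alone.** Give the narrow order the function $y(\sigma)=(\sigma/\theta^2-1)_+$, and give all other orders 0. The hub and its partner each have bonus $\min\{\sqrt\sigma,\theta\}$. The narrow constraint is tight whenever $y$ increases. A wide order has bonus at most $k+\theta$, which is below its gap. So this is a fluid path, and Theorem 1 gives $G_j^\circ\le2/\theta$.

The order $\mathbf 1$ is infeasible and all values are nonnegative, so $\ell_j=4k+4$. By (8),
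$$S_j\le10/\theta. \tag{9}$$

**Learning together.** Both partners now lie in optimal orders and have bonus 0. Hubs and leaves remain in $U$. Take any fluid path. The narrow order of agent $j$ is tight only when $b_{H_j}=2\theta$. A wide order is tight only when $b_{H_j}\ge3\theta/2$. Hence $x_{H_j}$ never exceeds $4/(9\theta^2)$.

Every wide order contains one hub and $k$ leaves, so
$$\sum_{i\text{ leaf}}\bigl(x_i(1)-1\bigr)\le\frac{4nk}{9\theta^2}.$$
Let $I$ consist of the $k$ leaves with the smallest final counts. By (8), $\sum_{i\in I}(x_i(1)-1)\le4\theta/9$. Since $x^{-1/2}\ge1-(x-1)/2$,
$$\sum_{i\in I}b_i(1)\ge k-2\theta/9 .$$
Apply (F1) to the wide order formed from $H_j$ and $I$. We get $b_{H_j}(1)\le3\theta/2+2\theta/9<7\theta/4$, that is,
$$x_{H_j}(1)>\frac{16}{49\theta^2}.$$

The count $x_{H_j}$ starts at $1\le1/(4\theta^2)$, and the narrow order is used only while $x_{H_j}\le1/(4\theta^2)$. No other agent uses $H_j$. All further growth therefore comes from wide orders of agent $j$, each of which costs more than $k$. Thus
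$$G_j\ge k\Bigl(\frac{16}{49}-\frac14\Bigr)\frac1{\theta^2}\ge\frac k{14\theta^2}.$$

By (5) and (9), every limit point of $\mathrm{FRR}_j$ is at least $k/(140\theta)=(kz)^{1/3}/140$. Finally, $k\ge\min\{K/5,z^{1/5}/2\}$ gives $(kz)^{1/3}\ge10^{-1/3}\Phi(m/n,K)$, and $140\cdot10^{1/3}<302$. ∎

*Discussion.* Theorem 3 matches Theorem 2 with $\nu=n$, up to absolute constants. Taking $K=m$ shows that the worst limiting FRR is $\Theta(m^{2/5})$ for each fixed $n\ge2$. For $K=4$, the separation $\gamma$ in the construction is an absolute constant. The extra regret comes from feasible orders, since with probability $1-o(1)$ the quality constraint is never violated after exploration.

**When to Communicate.** Suppose the agents communicate only once, at the end of exploration. Each then continues alone from $h+O(1)$ samples per producer. The proof of Theorem 1, applied to each agent separately, gives
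$$\mathrm{FRR}_j\longrightarrow\frac{\ell_j/n+G_j^\circ}{\ell_j+G_j^\circ}<1\qquad(n\ge2).$$
So this single exchange helps everyone on every instance. On the instances of Theorem 3, continuing to share multiplies everyone's regret by $\Omega(\Phi(m/n,K))$. There can thus be a reason to stop communicating that has nothing to do with privacy.

## 6 Conclusion and Future Work

We determined the leading regret of FCB for heterogeneous agents, under both exact and noisy sharing. Identical agents gain exactly a factor of $n$. Agents who differ only in their costs can all lose a factor of order $(m/n)^{2/5}$, and no larger order is possible.

These results concern FCB rather than all learning algorithms, and our lower bound exceeds one only for large $m/n$. It remains open how common the effect is on small or random instances, and at what horizon it appears. It would also be useful to extend the analysis to approximate oracles and to the selective updates of P-FCB.

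## References

- D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 2018.
- M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.
- D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 1968.
- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
- R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. arXiv:1502.03475, 2015.
- A. Deva, K. Abhishek and S. Gujar. A multi-arm bandit approach to subset selection under constraints. arXiv:2102.04824, 2021.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
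- A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 1977.
- M. Raghavan, A. Slivkins, J. Wortman Vaughan and Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.
- T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.
- S. Solanki, S. Kanaparthy, S. Damle and S. Gujar. Differentially private federated combinatorial bandits with constraints. *ECML PKDD*, 2022. arXiv:2206.13192.
- L. Yang et al. Distributed bandits with heterogeneous agents. arXiv:2201.09353, 2022.
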